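# Sharp Redundancy Bounds for Parallel Characteristical Algorithms of Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the share of trials of a parallel characteristical algorithm that its sequential prototype never executes. The objective function is Lipschitz or Hölder, and the decision rules for a subinterval depend only on the data at its ends. Grishagin, Sergeyev and Strongin bounded this share by 1/6 for two processors and Lipschitz functions. Under their hypotheses, together with a heredity condition that their proof needs, we obtain a bound for any number $p$ of processors which decreases as the reliability margin of the method grows. The worst case is found exactly for $p=2$ and for large $p$, and the worst-case efficiency is found asymptotically, uniformly in $p$, for large margins. The bound extends to Hölder functions. For the broken lines and information algorithms with a fixed valid Hölder constant, exponent $1/N$ and reliability parameter $r\to\infty$, there are no redundant trials at all for up to $(1+o(1))(r/2)^N$ and $(1+o(1))(r/4)^N$ processors, respectively. Both thresholds are asymptotically exact.

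**Key words:** global optimization, parallel computations, characteristical algorithms, redundancy.

## 1. Introduction

We consider global minimization of a function $\phi(x)$, $x\in[a,b]$, whose evaluations (*trials*) are expensive. A characteristical algorithm ranks the subintervals between the previous trial points and places a new trial in the best one. Its parallel version uses the $p$ best subintervals at once. A trial of the parallel version is *redundant* if it does not occur in the infinite trial sequence of the sequential version.

Redundancy was studied for particular methods in [10–12]; see also [13]. For the whole class, Grishagin, Sergeyev and Strongin [5, Theorem 5] bound the share of redundant trials by 1/6 when $p=2$ and $\phi$ is Lipschitz. They admit $2H$ processors if there are $H$ global minimizers. The other results known to us for more processors also rely on several minimizers with optimal or nearly optimal values, such as the up to $2^N$ preimages of a minimizer under a Peano curve (see [1, 13]).

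Here one global minimizer is enough. Three results are proved for algorithms that do not re-estimate their parameters during the search, a restriction also made in [5, Theorem 5].

1. Assume the hypotheses of [5, Theorem 5] and the heredity condition (C5) below. Let $\kappa=\alpha/(\mu L)$ be the reliability margin and $w=\lfloor\ln2/\ln(1+1/\kappa)\rfloor+1\ge2$. Then the limiting share of redundant trials is at most $(p-1)/(p+w-1)$ for every $p$. It is at most $1/(2w+2)$ for $p=2$, and at most $1-w/p$ for $p\ge w(w+1)/2$. The bound of [5] is the case $p=w=2$. For Hölder functions the same holds with $w$ of order $\kappa^N$.
2. In the Lipschitz case the last two bounds are attained for every $w\ge 2$. The efficiency given by the first is asymptotically exact as $w\to\infty$, uniformly in $p$.
3. For a subclass containing the broken lines and information algorithms, we find the asymptotically exact number of processors up to which no trial is redundant, as the reliability parameter grows.

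Two known ideas enter the first result. Charging idle processors to progress along one chain is the scheduling argument of Graham [4] and Brent [2]; for parallel best-first branch and bound see [7, 8]. Counting subintervals by means of the integral of $1/(\phi-\min\phi)$ goes back to the analysis of Piyavskii's method in [3, 6].

Section 2 describes the algorithms and the assumptions. Section 3 contains the redundancy estimates, and Section 4 establishes their sharpness. Nonredundant parallelization is treated in Section 5, and Section 6 is a brief conclusion.

## 2. Parallel Characteristical Algorithms and Their Redundancy

Let
$$|\phi(x')-\phi(x'')|\le L|x'-x''|^{1/N},\qquad x',x''\in[a,b],\tag{2.1}$$
where $L>0$ and $N\ge1$. Lipschitz problems in $N$ variables are reduced to this form by Peano curves [13]. We fix a global minimizer $x^*$ and put $\phi^*=\phi(x^*)$.

The search starts with $K\ge1$ trials, the same for the sequential and parallel versions. They cut $[a,b]$ into the *initial intervals*. Every later iteration is executed as follows:

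1. each of the $\tau$ intervals $I$ of the current partition receives a characteristic $R(I)$;
2. the $\min\{p,\tau\}$ intervals with the largest characteristics are selected, with ties broken arbitrarily;
3. each selected interval is *split* into two *children* by a trial at an interior point $S(I)$.

These iterations are numbered $1,2,\dots$. The sequential version has $p=1$.

Let $|I|$ be the length of $I$, and let $\delta(I)$ be the least value of $\phi$ at those ends of $I$ that are trial points. Only $a$ and $b$ can fail to be trial points. We use the following conditions, where $\mu>0$, $c$, $\alpha$ and $\nu\in[1/2,1)$ are constants.

**(C1)** $R(I)$ and $S(I)$ depend only on the ends of $I$ and the trial results at these ends.

**(C2)** Each child of $I$ has length at most $\nu|I|$.

**(C3)** $R(I)\to-\mu\phi(x)+c$ along any nested sequence of intervals shrinking to $x$.

**(C4)** $R(I)>\alpha|I|^{1/N}-\mu\delta(I)+c$, where $\kappa=\alpha/(\mu L)\ge1$.

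**(C5)** If $R(I)\le-\mu\phi^*+c$, then both children of $I$ satisfy the same inequality.

**(C6)** $N=1$ and $\nu=2/3$. The point $S(I)$ can be nearer to one end of $I$ only if both ends are trial points and the value at the nearer end does not exceed the value at the other.

The hypotheses of [5, Theorem 5] imply (C1)–(C4) and (C6). Condition (C5) is not listed there, but the proof uses it tacitly. The Note in Section 4 shows that it cannot be dropped.

By (C1), all intervals that can arise form a binary forest independent of $p$. Its roots, of depth 0, are the initial intervals. Introduce the normalized quantities
$$f(x)=\frac{\phi(x)-\phi^*}{L},\qquad g(I)=\frac{R(I)-c+\mu\phi^*}{\mu L}.$$
Then $0\le f(x)\le|x-x^*|^{1/N}$, and (C4) means that
$$g(I)>\kappa|I|^{1/N}-f(x)\quad\text{for each end }x\text{ of }I\text{ that is a trial point}.\tag{2.2}$$
We call $I$ *positive* if $g(I)>0$.

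Fix a chain $A_0\supset A_1\supset\cdots$ of intervals containing $x^*$, with $A_j$ of depth $j$. For $j\ge1$, let $B_j$ be the other child of $A_{j-1}$. By (2.2), every $A_j$ is positive. The current partition always contains exactly one $A_j$.

**EXAMPLE 1.** *The broken lines method* [5, 9]. Let $I=[x',x'']$ have end values $z',z''$. Put $D=|I|^{1/N}$, and let $r>1$ be the reliability parameter. Then
$$R(I)=\frac{rLD}{2}-\frac{z'+z''}{2},\qquad S(I)=\frac{x'+x''}{2}-\frac{\operatorname{sign}(z''-z')}{2r}\left(\frac{|z''-z'|}{L}\right)^{N}.$$
Here $\mu=1$ and $c=0$.

**EXAMPLE 2.** *The information algorithm* [10, 12, 13], with its estimate of the Hölder constant fixed at $L$. It has the same $S(I)$, and
$$R(I)=rLD+\frac{(z''-z')^2}{rLD}-2(z'+z'').$$
Here $\mu=4$ and $c=0$.

In both examples $a$ and $b$ are among the initial trial points. Let $N=1$ and $r\ge3$. Then (C1)–(C3) and (C6) hold. Inequality (2.2) holds for any $\kappa<(r-1)/2$ in Example 1 and for any $\kappa<(r-1)^2/(4r)$ in Example 2.

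Condition (C5) holds too. Indeed, on passing to a child whose sibling has length $\Delta$, the value of $g$ changes by at most $(1-r)\Delta/2$ and $(\frac12+\frac1{2r}-\frac r4)\Delta$, respectively. Both numbers are negative.

**LEMMA 1.** *Under (C1)–(C4), the sequential algorithm splits exactly those intervals that are positive together with all their ancestors. The parallel algorithm splits all these intervals too. If (C5) also holds, a trial is redundant if and only if it splits a nonpositive interval.*

*Proof.* Suppose that a positive interval $I$ stays in the partition forever. Then all the infinitely many intervals split afterwards satisfy $g\ge g(I)>0$. By König's lemma they include an infinite nested sequence, which shrinks to a point $x$ by (C2). By (C3), $g$ tends to $-f(x)\le0$ along this sequence, a contradiction. Thus, for any $p$, every positive interval that is created is later split.

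The partition always contains a positive interval, so the sequential algorithm splits no others. Finally, distinct intervals have distinct trial points, and under (C5) all ancestors of a positive interval are positive. ∎

## 3. Redundancy Estimates for an Arbitrary Number of Processors

In this section and the next we assume, as in [5], that there are at least $p$ initial intervals. Let $W(t)$ be the number of redundant trials in the first $t$ iterations. The redundancy coefficient of [5] and its upper limit are
$$\lambda(K+pt,K)=\frac{W(t)}{pt},\qquad \bar\lambda=\limsup_{t\to\infty}\frac{W(t)}{pt}.$$
Nonredundant trials will be called *useful*.

Put $q=1+\kappa^{-N}$. Let $w$ be a positive integer such that
$$q^{w-1}\le1/\nu,\qquad\text{or}\qquad q^{w-1}\le2\ \text{ and (C6) holds}.\tag{3.1}$$
One may always take $w=\lfloor\kappa^N\ln(1/\nu)\rfloor+1$. Under (C6) one may take $w=\lfloor\ln2/\ln q\rfloor+1\ge2$.

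**LEMMA 2.** *Under (C1)–(C5) and (3.1), the subtree rooted at any $B_j$ contains at least $w-1$ positive intervals.*

*Proof.* Suppose that it contains a finite number $n-1$ of them. By (C5), splitting all of them partitions $B_j$ into $n$ nonpositive intervals, which we call pieces. After reflecting and rescaling $x$, and rescaling $f$ accordingly, we may assume that
$$A_j=[0,s],\qquad B_j=[s,1],\qquad x^*=\xi\in[0,s].$$

The left end of a piece $[u,v]$ is a trial point. By (2.2),
$$\kappa(v-u)^{1/N}<f(u)\le(u-\xi)^{1/N}.$$
Hence $u>\xi$ and $(v-\xi)/(u-\xi)<q$. Multiplying over the pieces gives
$$q^n>\frac{1-\xi}{s-\xi}\ge\frac1s\ge\frac1\nu.\tag{3.2}$$
This proves $n\ge w$ in the first case of (3.1), and also in the second case if $s\le1/2$.

It remains to consider (C6) with $1/2<s\le2/3$. Now 0 and 1 are trial points and $f(1)\le f(0)\le\xi$. Therefore, on $B_j$,
$$f(x)\le\psi(x):=\min\{x-\xi,\ 1+\xi-x\}\le1/2 .$$
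By (2.2), $\psi>\kappa|I|$ at both ends of each piece $I$.

If $\psi$ is monotone on a piece, then the integral of $1/\psi$ over it is less than $\ln q$. At most one piece contains the peak of $\psi$ in its interior. On that piece $\psi(x)>\kappa|I|+\operatorname{dist}(x,\partial I)$, so the integral is less than
$$2\ln\Big(1+\frac1{2\kappa}\Big)=\ln q+\ln\Big(1+\frac1{4\kappa(\kappa+1)}\Big)\le\ln q+\ln\frac98 .$$
Thus $\int_s^1dx/\psi<n\ln q+\ln(9/8)$.

On the other hand, if the peak $\xi+1/2$ belongs to $[s,1]$, then
$$\int_s^1\frac{dx}{\psi}=-\ln\big(4\xi(s-\xi)\big)\ge-2\ln s\ge\ln\frac94 .$$
Otherwise $\psi$ is monotone on $[s,1]$, changes there by at least $1/3$, and does not exceed $1/2$. The integral is then at least $\ln3$. In both cases $q^n>2$, so $n\ge w$. ∎

**THEOREM 1.** *Let (2.1), (C1)–(C5) and (3.1) hold. Then for every $t\ge1$:*

*(i) for any $p$,*
$$W(t)\le\frac{p-1}{p+w-1}\left(pt+\frac{w(w-1)}2\right);$$

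*(ii) if $p=2$ and $w\ge2$, then $W(t)\le\lceil t/(w+1)\rceil$;*

*(iii) if $p\ge w(w+1)/2$, then $W(t)\le(p-w)t+w(w-1)/2$.*

*Proof.* Call an iteration *open* if at its start the partition has at most $p$ positive intervals. An open iteration splits all of them and makes at most $p-1$ redundant trials. Any other iteration makes $p$ useful trials.

An open iteration splits some $A_{j-1}$ and creates $B_j$. As long as a positive interval inside $B_j$ remains unsplit, (C5) shows that the partition contains a positive interval inside $B_j$. Every later open iteration then makes a useful trial there. Different $B_j$ do not overlap. By Lemma 2, any stretch of iterations containing $n$ open ones therefore makes at least
$$\sum_{i=1}^n\min\{i,w\}\ge wn-\frac{w(w-1)}2\tag{3.3}$$
useful trials. The $i$-th term accounts for the $i$-th open iteration from the end: it counts the split of $A_{j-1}$ and the subsequent splits inside $B_j$.

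(i) Let $n$ of the first $t$ iterations be open. Then $W(t)\le(p-1)n$ and $pt-W(t)\ge wn-w(w-1)/2$. Eliminating $n$ gives the assertion.

(ii) Let $t'<t''$ be two successive iterations with a redundant trial. At the start of each, the only positive interval of the partition belongs to the chain. Suppose that iteration $t'$ splits $A_j$.

By Lemma 2 and (C5), the positive intervals of the next partition are exactly $A_{j+1}$ and $B_{j+1}$. Both are split at iteration $t'+1$. All positive intervals inside $B_{j+1}$ and $B_{j+2}$ must be split before $t''$. So iterations $t',\dots,t''-1$ contain at least $2w$ useful trials and one redundant trial. Hence $2(t''-t')\ge2w+1$, that is, $t''-t'\ge w+1$.

(iii) By (3.3), a maximal run of $n$ consecutive open iterations falls short of $wn$ useful trials by at most $w(w-1)/2$. Every run, except possibly the first, is preceded by an iteration with $p\ge w+w(w-1)/2$ useful trials. So the first $t$ iterations make at least $wt-w(w-1)/2$ useful trials. ∎

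For $w=2$, part (ii) gives the constant 1/6 of [5]. For $\kappa\ge1+\sqrt2$ it gives 1/8, for $\kappa\ge3.85$ it gives 1/10, and so on. For Hölder functions part (i) gives
$$\bar\lambda\le\frac{p-1}{p-1+\kappa^N\ln(1/\nu)} .$$

**COROLLARY 1.** *Let (2.1) and (C1)–(C5) hold, and let $\phi(x)-\phi^*=o(|x-x^*|^{1/N})$ as $x\to x^*$. Then $\bar\lambda=0$ for every $p$.*

*Proof.* Fix $\kappa'>\kappa$. For large $j$ we have $f(u)\le(\kappa/\kappa')|u-x^*|^{1/N}$ on $B_j$, so (3.2) holds with $\kappa'$ in place of $\kappa$. Consequently, for any $w$, the conclusion of Lemma 2 holds for all but finitely many $j$. The exceptions change only the additive constant in (3.3). Hence $\bar\lambda\le(p-1)/(p+w-1)$ for every $w$. ∎

The corollary applies, for instance, to the Peano reduction of a Lipschitz function that is differentiable at an interior global minimizer.

## 4. Sharpness of the Estimates

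For an integer $w\ge2$ put $\kappa_w=1/(2^{1/(w-1)}-1)$. This is the least margin for which the second alternative in (3.1) holds; in particular, $\kappa_2=1$. Let $\Lambda(p,w)$ be the supremum of $\bar\lambda$ over all Lipschitz functions, algorithms and initial trials satisfying (C1)–(C6) with $\kappa\ge\kappa_w$. Then $p(1-\Lambda(p,w))$ is the guaranteed number of useful trials per iteration in the long run.

**THEOREM 2.** *For $w\ge2$:*

*(i) $\Lambda(2,w)=1/(2w+2)$;*

*(ii) $\Lambda(p,w)=1-w/p$ if $p\ge w(w+1)/2$;*

*(iii) there are numbers $\varepsilon_w\to0$ as $w\to\infty$ such that, for all $p$,*
$$\frac{pw}{p+w-1}\le p\big(1-\Lambda(p,w)\big)\le(1+\varepsilon_w)\frac{pw}{p+w-1}.$$

*Proof.* Theorem 1 gives the upper bounds on $\Lambda$. For the lower bounds take $\phi(x)=x$ on $[0,2]$, with $L=\mu=1$, $c=0$, $\kappa=\kappa_w$ and $q=2^{1/(w-1)}$.

Call $\ln(v/u)$ the *logarithmic length* of $[u,v]$. Call $[u,v]$ *short* if $v/u<q$, or equivalently $\kappa(v-u)<u$. The initial intervals are $A_0=[0,1]$ and at least $p$ short intervals covering $[1,2]$, with trials at all their ends. Each $A_j$ is bisected, so $B_j=[2^{-j},2^{1-j}]$. Since $\phi$ increases, a split satisfies (C2) and (C6) if the left child takes between 1/3 and 1/2 of the length. We call such splits *admissible*.

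*Subdividing $B_j$.* We divide $B_j$ into $w$ short intervals by admissible splits. Put $\ell=(\ln2)/w$, and call an interval of logarithmic length $n\ell$ an *$n$-block*. Thus $B_j$ is a $w$-block, and 1-blocks are short.

If an interval of logarithmic length $x\le\ln2$ is cut at logarithmic distance $\gamma x$ from its left end, the left child takes the fraction
$$\frac{e^{\gamma x}-1}{e^x-1}\in[2^\gamma-1,\ \gamma]$$
of its length. This split is admissible for $3/7\le\gamma\le1/2$. So an $n$-block with $n\ge2$, $n\ne3,5$, can be cut into a $\lfloor n/2\rfloor$-block and a $\lceil n/2\rceil$-block.

For the two exceptions, note that the left third of an interval of logarithmic length $x$ has logarithmic length $\ln((2+e^x)/3)\in[x/3,\ x/3+x^2/8]$.

- From an interval of logarithmic length at most $3\ell$, cut off the left third. It is short, because $\ell+9\ell^2/8<\ell+\ell/(w-1)=\ln q$. The remainder has logarithmic length at most $2\ell$. Cut it at the geometric mean of its ends.
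- Cut a 5-block at one third of its length or at logarithmic distance $2\ell$ from its left end, whichever is farther to the right. The left child has logarithmic length at most $\max\{2\ell,\ 5\ell/3+25\ell^2/8\}<2\ln q$. Cut it at the geometric mean. The right child falls under the preceding case.

We call this procedure *halving*. Now *mark* every $A_j$, and the $w-1$ intervals split inside each $B_j$. All other intervals are short and are bisected.

*Prescribing the order.* Given any enumeration $I_1,I_2,\dots$ of the marked intervals, put
$$g(I_i)=\frac1i+\kappa\sup_{l\ge i}|I_l|.$$
For unmarked intervals put
$$g([u,v])=\min\{0,\ (\kappa+1)(v-u)-u\}.$$
The numbers $g(I_i)$ decrease strictly to 0, and only finitely many marked intervals meet $[x,2]$ for any $x>0$. It follows that (C1)–(C6) hold with $R=g$. On data that do not occur in this forest, the algorithm may use bisection and $R(I)=(\kappa+1)|I|-\delta(I)$.

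The positive intervals are exactly the marked ones, and the algorithm prefers them in the prescribed order.

(ii) The first $t$ iterations split only intervals of depth less than $t$. At most $wt$ of these are marked, so $\bar\lambda\ge1-w/p$.

(i) For odd $j$, also mark one of the $w$ final short intervals of $B_j$. The preceding construction remains valid.

Begin the enumeration with $A_0,A_1,B_1$. Then list alternately the other $w-1$ marked intervals inside $B_1$ and the $w-1$ marked intervals of the subtree of $B_2$, with parents before children. Repeat this pattern starting from $A_2$, then from $A_4$, and so on.

Iteration 1 splits $A_0$ and makes a redundant trial. Iteration 2 splits $A_1$ and $B_1$. Each of the next $w-1$ iterations makes one useful trial in $B_1$ and one in $B_2$. After that, $A_2$ is the only positive interval of the partition. So there is one redundant trial in every $w+1$ iterations.

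(iii) Enumerate the marked intervals by increasing depth, with $A_d$ last among those of depth $d$. Let $t_d$ be the iteration that splits $A_d$, and put $t_{-1}=0$. Clearly $t_d>t_{d-1}$. We claim that
$$\text{every marked interval }X\text{ of depth }d\text{ is split at an iteration in }[t_{d-1},t_d].\tag{4.1}$$
We use induction on $d$; the case $d=0$ is trivial. The parent of $X$ is split by iteration $t_{d-1}$, and $X$ is preferred to $A_d$. This gives the upper bound. If $X$ were split before $t_{d-1}$, then $A_{d-1}$, which is preferred to $X$, would not yet exist. So $X$ would be split by iteration $t_{d-2}$ and its parent before $t_{d-2}$, contrary to the induction hypothesis.

By (4.1), if the depths in $(d',d'']$ carry $n$ marked intervals, then
$$t_{d''}-t_{d'}\ge n/p-1.\tag{4.2}$$
We now modify the subdivisions so that nearly all marked intervals lie in a small proportion of the depths.

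Fix an integer $k\ge0$ and let $w$ be large. In the first $k$ generations inside $B_j$, cut each $n$-block into a left $\lceil3n/7\rceil$-block and the remaining block. These splits are admissible. Use halving afterwards.

Choose one of the $w-1$ marked intervals of this subtree uniformly at random. As $w\to\infty$, the probability that it lies in a block of generation $k$ tends to 1. The size of that block divided by $w$ converges in law to $\beta_1\cdots\beta_k$. Here the $\beta_i$ are independent and take the values $3/7$ and $4/7$ with probabilities $3/7$ and $4/7$.

Inside a halved $n$-block, relative depths are at most $\log_2n+1$, and at most $2^i$ intervals have relative depth $i$. So the relative depth of a random marked interval there differs from $\log_2n$ by $O(1)$ in the mean. The chosen interval therefore has depth
$$j+\log_2w+\sum_{i=1}^k(1+\log_2\beta_i),$$
up to such an error and an event of vanishing probability. The terms of the sum are bounded and have mean $\eta=1+\frac37\log_2\frac37+\frac47\log_2\frac47>0$.

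Fix a large integer $P$. For $j=(i-1)P+j'$ with $1\le j'\le P$, use $k=\lfloor(P-j')/\eta\rfloor$ in $B_j$. Consider the $P(w-1)$ marked intervals belonging to these $P$ subtrees. For $w\ge w_0(P)$, the inequalities of Chebyshev and Markov show that all but a fraction $O(P^{-1/3})$ of them have depth within $P^{2/3}$ of $iP+\log_2w$.

Apply (4.2) to each of these windows of depths, and use $t_d-t_{d-1}\ge1$ outside them. This gives
$$\liminf_{d\to\infty}\frac{t_d}{d}\ge\big(1-O(P^{-1/3})\big)\Big(1+\frac{w-1}{p}\Big),$$
with an absolute implied constant. By (4.1), at most $w(d+1)$ useful trials are made before iteration $t_d$. Hence
$$p(1-\bar\lambda)\le\big(1+O(P^{-1/3})\big)\frac{pw}{p+w-1}.$$
Since $P$ is arbitrary and $w_0(P)$ does not depend on $p$, assertion (iii) follows. ∎

**NOTE.** For $w=2$ the examples in (i) and (ii) work for every $\kappa\in[1,1+\sqrt2)$, with shortness defined by $\kappa(v-u)<u$. So the worst-case redundancy under the hypotheses of [5, Theorem 5] and (C5) is exactly 1/6 for $p=2$ and $1-2/p$ for $p\ge3$.

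The example in (i) also shows that two corrections to [5, Theorem 5] are needed. First, $W(1)=1$, so the integer part in its bound must be rounded upwards. Second, (C5) cannot be omitted. Let $J$ be the nonpositive interval split at iteration 1, and raise the characteristics of $n$ generations of its descendants above all others. Conditions (C1)–(C4) and (C6) are preserved, and the sequential algorithm still never enters $J$. But all trials of the next $n$ parallel iterations are redundant.

## 5. The Threshold of Nonredundant Parallelization

The algorithms of Section 4 order the intervals in an unfavourable way. This is impossible when the characteristic is controlled from both sides. Assume (C1) and, for some constants $\rho,\Gamma>0$, every interval $I$ and every $x\in I$,
$$\big|g(I)-\rho|I|^{1/N}+f(x)\big|\le\Gamma|I|^{1/N},\qquad |S(I)-\operatorname{mid}(I)|\le\frac{\Gamma}{\rho}|I|,\tag{5.1}$$
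where $\operatorname{mid}(I)$ is the midpoint. For large $\rho$ these inequalities imply (C2)–(C4). Examples 1 and 2 satisfy (5.1) with $\Gamma=2$ and with $\rho=r/2$ and $\rho=r/4$, respectively.

In this section the initial trials are $a$ and $b$. The number of trials per iteration thus doubles until it reaches $p$.

**THEOREM 3.** *Fix $N$, $\Gamma$ and $\varepsilon\in(0,1/2)$. There is $\rho_0$, depending only on these numbers, such that the following holds under (2.1), (C1) and (5.1) with $\rho\ge\rho_0$.*

*(i) If $p\le(1-\varepsilon)\rho^N$, the parallel and sequential algorithms generate the same set of trial points.*

*(ii) If $\phi(x)=L(x-a)^{1/N}$, then for every $p$ the lower limit of the share of redundant trials is at least $1-(1+\varepsilon)\rho^N/p$.*

*Proof.* Put $M=\rho^N$, $h=\lceil\log_2M\rceil$ and $\theta=2^{-1/N}$. All $o(1)$ terms refer to $\rho\to\infty$ and are uniform in $\phi$, $p$ and the iteration number. Let $T(X)$ be the iteration at which $X$ is split, with $T(X)=\infty$ if it is never split.

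(i) By Lemma 1, it suffices to show that only positive intervals are split. Suppose the contrary. Then at the start of some iteration $t$ the partition contains a nonpositive interval and fewer than $p$ positive ones. Let $A_d$ belong to this partition, and put
$$V=A_{\max\{0,d-3h\}},\qquad U=A_{\max\{0,d-2h\}},\qquad \Delta_j=2^{d-j}|A_d|,\qquad y_j=\rho\Delta_j^{1/N}.$$
Thus $y_{j+1}=\theta y_j$.

Below we consider only intervals in the subtree of $V$ of depth at most $d+1$. Since $(1\pm2\Gamma/\rho)^{O(h)}=1+o(1)$, every such interval $X$ of depth $j$ satisfies
$$|X|=(1+o(1))\Delta_j,\qquad g(X)=y_j-f(x)+o(y_j)\quad\text{for all }x\in X.\tag{5.2}$$

*Step 1: a comparison rule.* We claim that
$$\text{if }X\text{ has smaller depth than }Y\text{ and }g(X)>g(Y),\text{ then }T(X)\le T(Y).\tag{5.3}$$
Let the depths be $i<j$. Let $X^s$ and $Y^s$ be the ancestors $s$ generations up, as long as $X^s\subseteq V$. For $s\ge1$, (5.2) gives
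$$g(X^s)-g(X)=(1+o(1))(\theta^{-s}-1)y_i,\qquad g(Y^s)-g(Y)=(1+o(1))(\theta^{-s}-1)y_j.$$
As $y_j\le\theta y_i$, we have $g(X^s)>g(Y^s)$ for all these $s$.

When $X^s=V$, it is an ancestor of $Y^s$, so $T(X^s)\le T(Y^s)$. If this inequality holds for some $s\ge1$, then $X^{s-1}$ has been created by the time $Y^{s-1}$ is split, and it has the larger characteristic. So the inequality holds for $s-1$ as well. This proves (5.3).

By (5.2), $g(A_d)$ exceeds the value of $g$ on every interval of depth $d+1$ in $V$. By (5.3), none of these is split before iteration $t$. So the intervals of the partition inside $V$ have depth at most $d+1$.

*Step 2: the partition has a nonpositive interval inside $U$.* This is clear if $U=[a,b]$. Otherwise choose an integer $c_1$ with $\theta^{c_1-2}\le1/3$. For $d-2h<i\le d-h$, consider the $2^{h-c_1}$ intervals of depth $j=i+h-c_1$ in $B_i$. On them
$$f\le|A_{i-1}|^{1/N}\le(1+o(1))\theta^{c_1-2}y_j,$$
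so their values of $g$ are at least $(2/3-o(1))y_j$. On the other hand, $g(A_{d-1})\le(1/3+o(1))y_j$.

By (5.3), they have all been split before iteration $t$. So $U$ contains at least $h2^{h-c_1}>p$ intervals of the partition, and one of these is nonpositive.

*Step 3: one chain lags behind another by exactly one generation.* Let $J$ be a nonpositive interval of the partition inside $U$ nearest to $x^*$, and let $k$ be its depth. By (5.2), $f\ge(1-o(1))y_k$ on $J$. The segment $G\subset U$ between $x^*$ and $J$ therefore has length at least $(1-o(1))M\Delta_k$. In particular, $k$ exceeds the depth of $U$ by at least $h-2$. All intervals of the partition contained in $G$ are positive.

Call an interval of depth $j$ *near* if all its points are within $(1-\varepsilon/2)M\Delta_j$ of $x^*$. On such an interval
$$f\le(1-\gamma)y_j,\qquad\text{where }\gamma=1-(1-\varepsilon/2)^{1/N}.$$
The segment $G$ contains at least $(1-\varepsilon/2-o(1))M\ge p$ near intervals of depth $k$.

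Let $H$ be a large integer, chosen in Step 4 in terms of $N$ and $\varepsilon$ only. For a near interval $I$ of depth $k$, denote by $I_j$ and $J_j$ the ancestors of $I$ and $J$ of depth $j$. Put $t_j=T(J_j)$. For $k-H-4\le j<k$, formulas (5.2) and (5.3) give
$$g(I_{j-1})>g(I_j)>g(J_j),\qquad T(I_{j-1})\le t_j.\tag{5.4}$$

Taking $j=k-1$, we see that the parent of every such $I$ has been created before iteration $t$. At least $(1-\varepsilon/2-o(1))M/2$ of these parents lie in $G$, and each contains a positive interval of the partition. Hence $p>M/4$.

If all near intervals of depth $k$ in $G$ had been created, the partition would have at least $p$ positive intervals. So we may fix one, $I$, that has not been created. Then $T(I_{k-1})\ge t>t_{k-1}$.

Whenever $T(I_j)>t_j$, the inequality $g(I_j)>g(J_j)$ shows that $I_j$ did not exist at the start of iteration $t_j$. Then $T(I_{j-1})\ge t_j>t_{j-1}$. Descending induction and (5.4) now yield
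$$T(I_j)>t_j,\qquad T(I_{j-1})=t_j\qquad(k-H-4\le j<k).\tag{5.5}$$

We also need the fact that $V$ contains more than $4M$ intervals of depth $k-H$. If $V\ne[a,b]$, their number is at least $2^{2h-2-H}>4M$. Let $V=[a,b]$. Whenever $2^j\le p$, all intervals of depth $j$ are split at the same iteration. Thus (5.5) forces $2^{k-H-4}>p>M/4$, as required.

It follows that $V$ extends at least $M\Delta_{k-H}$ to one side of $x^*$. Consequently,
$$\text{each depth }j\in[k-H,k]\text{ has at least }(1-\varepsilon/2-o(1))M\text{ near intervals}.\tag{5.6}$$

*Step 4: the lag requires too many processors.* Let $\Sigma$ be the set of intervals split at the iterations $t_{k-H},\dots,t_{k-1}$. It has at most $pH$ elements. Call an interval *low* if $f\le2y_k$ on it. Children of low intervals are low.

Choose an integer $c_2\ge3$, depending only on $N$ and $\varepsilon$, such that
$$2\theta^{c_2}\le1-\gamma,\qquad \theta^{c_2-2}\le\gamma/2,\qquad \theta^{c_2}\le(\theta^{-1}-1)/2.$$
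Let $X$ be a near or low interval of depth $j\in[k-H,k-c_2]$. Then (5.2) gives $g(I_{j-1})>g(X)>g(I_{k-2})$. By (5.3) and (5.5),
$$t_j\le T(X)\le t_{k-1}.$$

Suppose that $X\notin\Sigma$. Then $t_i<T(X)<t_{i+1}$ for some $i$ with $j\le i\le k-2$. By (5.5), $I_i$ is in the partition at iteration $T(X)$ and is not selected. Hence
$$g(X)\ge g(I_i)>g(J_i).$$
If $i>j$, then (5.3) gives $T(X)\le t_i$, a contradiction. So $i=j$. Now $g(X)\ge g(I_j)$, and (5.2) shows that $X$ is low.

Moreover, $g(X)>g(J_j)$ and $T(X)>t_j$, so the parent $X'$ of $X$ satisfies $T(X')\ge t_j$. Since $g(X')>g(X)>g(J_j)$, rule (5.3) also gives $T(X')\le t_j$. Thus $X'\in\Sigma$.

We have shown that every such $X$ either belongs to $\Sigma$, or is low and has its parent in $\Sigma$. In particular, there are at most $3pH$ low intervals of depth $k-c_2$. Hence there are at most $3pH2^{-v}$ low intervals of depth $k-c_2-v$, for each $v\ge0$.

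Fix an integer $u\ge1$, and count the near intervals with depths in $[k-H,\ k-c_2-u]$. Each is in $\Sigma$ or is low, so (5.6) gives
$$(H-c_2-u)\,(1-\varepsilon/2-o(1))\,M\le pH\,(1+6\cdot2^{-u}).$$
Choose first $u$, then $H$, and then $\rho_0$ sufficiently large. The last inequality then contradicts $p\le(1-\varepsilon)M$. This proves (i).

(ii) We may take $a=0$. Let $X=[u,v]$ be a positive interval of depth $j$. Applying (5.1) at $x=v$ gives
$$v<(\rho+\Gamma)^N|X|.$$
Let $A_i$ be the smallest interval of the chain containing $X$. For large $\rho$ we have $v\ge|A_i|/3$ and $|X|\le(2/3)^{j-i}|A_i|$. Hence $j-i=O(\log\rho)$, and so $|X|=(1+o(1))|A_j|$.

The positive intervals of depth $j$ thus have lengths $(1+o(1))|A_j|$, do not overlap, and lie in $[0,(1+o(1))M|A_j|]$. There are at most $(1+\varepsilon)M$ of them.

The first $t$ iterations split only intervals of depth less than $t$. By Lemma 1, at most $(1+\varepsilon)Mt$ of their $pt-O(1)$ trials are useful. ∎

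**COROLLARY 2.** *Fix $N$, and start the method of Example 1 or 2 with trials at $a$ and $b$. Let $p^*(r)$ be the largest number such that, for every $p\le p^*(r)$, the method makes no redundant trial on any function satisfying (2.1). Then, as $r\to\infty$,*
$$p^*(r)\sim(r/2)^N\ \text{ for the broken lines method},\qquad p^*(r)\sim(r/4)^N\ \text{ for the information algorithm}.$$

*Proof.* Apply Theorem 3 with $\Gamma=2$ and $\rho=r/2$ or $\rho=r/4$, and let $\varepsilon\to0$. ∎

## 6. Conclusion

Under (C1)–(C5), the redundancy of a parallel characteristical algorithm has been bounded for any number of processors and any Hölder exponent $1/N$. In the Lipschitz class defined by (C1)–(C6), the worst-case redundancy is $1/(2w+2)$ for two processors and $1-w/p$ for $p\ge w(w+1)/2$. The guaranteed number of useful trials per iteration is asymptotic to $pw/(p+w-1)$ for large $w$, uniformly in $p$. Under the two-sided condition (5.1), redundancy disappears completely up to the asymptotically exact threshold $p\sim\rho^N$.

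As in [5], the comparison is made with the infinite trial sequence of the sequential method having the same parameters. Methods that estimate the Hölder constant adaptively violate (C1) and are not covered.
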